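# Stochastic Distributed Optimization under Arbitrary Second-order Similarity: Quadrature Determines Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a $\mu$-strongly convex average of $n$ functions held by a master and $n-1$ clients. Tight communication bounds are known for a few particular second-order similarity assumptions. We treat every assumption given by a bounded system of quadratic inequalities among the clients' gradient increments. Let $e_m$ be the best error with which $m$ clients can estimate the increment of the average gradient along a unit step. We prove that the number of vectors needed for relative accuracy $\varepsilon$ is
$$n+\max_{m}\ \frac{(m+1)\log(1/\varepsilon)}{\log\big(1+\sqrt{\mu/e_m}\big)},$$
up to a factor $O(\log^5(n+e_0/\mu))$. The upper bound is attained by a new method, MSS, which slides over all accuracy scales in a single loop. The lower bound has no logarithmic loss and allows adaptive client selection and arbitrary query points.

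## 1 Introduction

We consider the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $n\ge2$, the master holds $f_1$, and client $i\ge2$ holds $f_i$. The average is $\mu$-strongly convex, while the components may be nonconvex. The cost of a method is the number of vectors exchanged with the clients.

Related data make this problem cheaper. If $\nabla(f-f_1)$ is $\delta$-Lipschitz, then $\tilde O(n\sqrt{\delta/\mu})$ vectors suffice [12]. Under average second-order similarity (AveSS), client sampling lowers the cost to $\tilde O(n+n^{3/4}\sqrt{\delta/\mu})$ [11, 15]. Lin, Han, Ye and Zhang [15] proved a nearly matching lower bound for linear-span methods that sample clients from a fixed distribution. They closed by asking for the complexity under other similarity assumptions.

There are many such assumptions. Clients may form clusters, mix a few common sources, or vary smoothly with location. A single parameter $\delta$ sees none of this, and each assumption studied so far has needed its own algorithm and hard instance. We therefore ask which property of a similarity assumption determines the communication complexity. The answer is the difficulty of estimating one average under that assumption.

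### 1.1 Main Contributions

- First, we describe a similarity assumption by a convex set of Gram matrices and attach to it one number $\Lambda$, computed from its quadrature errors. Our method MSS uses $O(n+\Lambda\log^5(n+e_0/\mu)\log(1/\varepsilon))$ vectors (Theorem 3.4). The objective $f$ need not have a Lipschitz gradient.
- Second, we prove the lower bound $\Omega(n+\Lambda\log(1/\varepsilon))$ for every such assumption (Theorem 4.5). Hence, up to logarithms, quadratics are always the hardest instances and adaptive client selection never improves the worst case.
- Third, we compute the rate for several populations (Section 5). For example, if clients depend $s$-smoothly on a $k$-dimensional location, the factor $n^{3/4}$ becomes $n^{\max\{0,\,3/4-s/(2k)\}}$.

**Table 1.** Communication under similarity, omitting logarithms.

| Assumption | Complexity | Scope of lower bound |
|---|---|---|
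| AveSS [15] | $n+n^{3/4}\sqrt{\delta/\mu}$ | linear span, fixed sampling law |
| AveSS, master deviation $\delta_a$ [22] | $n+n\sqrt{\min\{\delta_a,\delta/\sqrt n\}/\mu}$ | linear span, adaptive clients |
| Any similarity class (this paper) | $n+\max_m(m+1)\sqrt{e_m/\mu}$ | arbitrary queries, adaptive clients |

### 1.2 Related Work

**Gradient sliding.** Sliding [14, 12] separates the oracle costs of two summands. It can be nested to handle more, with constants that grow exponentially in the depth [13]. A general similarity class has logarithmically many relevant scales, so we need a method whose losses add across scales.

**Distributed optimization under similarity.** This line of work goes back to DANE [19] and the lower bound of [2]. The factor $n^{3/4}$ also appears for sums of nonconvex functions [1]. Recent papers use a second similarity parameter, for two groups of nodes [4], for nested sums [20], or for the master [22]. We know of no earlier characterization for a general assumption.

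**Techniques.** Our algorithm uses anytime averaging [6], multilevel and recursive estimators [10, 16], and randomized debiasing [17]. Random smoothing [8] and random clocks [9] have served other purposes in accelerated methods. Our hard instance uses the creation operators of free probability [21]. When the clients' vectors are orthogonal, it resembles the branch construction of Wu et al. [23] for minimax problems. Lemmas 4.2 and 4.4 handle arbitrary correlations. We remove the span restriction by the rotation argument of [5, 18, 23].

## 2 Preliminaries

**Notation.** Let $x_*$ minimize $f$. Put $h_i=f_i-f_1$ and $h=f-f_1$. For $w\in\mathbb R^n$ let $h^w=\sum_iw_ih_i$, so that $h=h^{\bar w}$ with $\bar w=(1/n,\dots,1/n)$. The point mass at $x$ is $\mathsf d_x$. For a finitely supported signed measure $\nu$, write $\nu[g]=\int\nabla g\,d\nu$. If $\nu$ has total mass zero, $\|\nu\|_W$ is the supremum of $\int\phi\,d\nu$ over 1-Lipschitz $\phi$. By Kantorovich–Rubinstein duality, this is the least cost of transporting $\nu_-$ to $\nu_+$.

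**Definition 2.1.** A *similarity class* is a nonempty compact convex set $\mathcal K$ of positive semidefinite $n\times n$ matrices with zero first row, such that $0\preceq G'\preceq G\in\mathcal K$ implies $G'\in\mathcal K$. Differentiable functions $f_i$ are *$\mathcal K$-similar* if, for all $x\ne y$, the Gram matrix of the vectors
$$g_i=\frac{\nabla h_i(x)-\nabla h_i(y)}{\|x-y\|},\qquad i=1,\dots,n,\tag{2}$$
belongs to $\mathcal K$.

An inequality $\sum_r\|\sum_ia_{ri}g_i\|^2\le c$ with $c\ge0$ reads $\operatorname{tr}(QG)\le c$ for some $Q\succeq0$. So any system of such inequalities that bounds the $g_i$ defines a similarity class. With $\bar g=\frac1n\sum_ig_i$, AveSS is the condition $\frac1n\sum_i\|g_i-\bar g\|^2\le\delta^2$. Component similarity (SS) is the condition $\max_i\|g_i-\bar g\|\le\delta$.

**Definition 2.2.** A *rule* is a random vector $w\in\mathbb R^n$ taking finitely many values. Its error is given by
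$$\operatorname{err}(w)^2=\max_{G\in\mathcal K}\mathbb E\,(w-\bar w)^\top G(w-\bar w).$$
The *quadrature error* $e_m$ is the infimum of $\operatorname{err}(w)$ over rules that always have at most $m$ nonzero entries.

Thus $e_0\ge e_1\ge\dots\ge e_{n-1}=0$, and $\nabla h$ is $e_0$-Lipschitz. Define
$$\Lambda=\max_{m\ge0}\frac{m+1}{\log(1+\sqrt{\mu/e_m})},\qquad \Gamma=\max_{m\ge0}\,(m+1)\sqrt{e_m},$$
where terms with $e_m=0$ are zero. Let $\Lambda_0$ be the term $m=0$ of $\Lambda$. Since $1/r\le1/\log(1+r)\le1+1/r$, we have
$$\Gamma/\sqrt\mu\le\Lambda\le n+\Gamma/\sqrt\mu .\tag{3}$$

The following properties are proved in Appendix A.

**Proposition 2.3.**

1. For each $m$ there are $g_1,\dots,g_n\in\mathbb R^n$, with Gram matrix in $\mathcal K$, such that $\operatorname{dist}(\bar g,\operatorname{span}\{g_i:i\in S\})\ge e_m$ whenever $|S|\le m$.
2. For each $e>0$ there is a rule with error at most $e$ and at most $\Lambda\log(1+\sqrt{\mu/e})$ nonzero entries.
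3. If the $f_i$ are $\mathcal K$-similar and $\nu$ is fixed and has mass zero, then $\mathbb E\|\nu[h^w-h]\|^2\le\operatorname{err}(w)^2\|\nu\|_W^2$.

## 3 Algorithm and Theory

**Assumption 1.** The $f_i$ are $\mathcal K$-similar and $f$ is $\mu$-strongly convex. Both $\mathcal K$ and $\mu>0$ are known.

We first give one epoch of Multilevel Smoothed Sliding (MSS), which reduces the objective gap by a constant factor. We then link the epochs without further full participation. The proofs are in Appendix B.

### 3.1 One Epoch of MSS

The master generates points $z_t$, and gradients are taken at running averages of these points. Three ideas are involved.

**Sliding at all scales.** Time is divided into dyadic blocks. At every scale, $z_t$ is pulled towards its mean over the preceding block. This bounds the oscillation of $z_t$ at all scales, at a cost that is additive over scales.

**Multilevel prediction.** At the start of a block, a few clients predict their gradients for the whole block. Shorter blocks only correct the predictions of longer ones, so they need fewer clients.

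**Random averaging weights.** During a block the running average moves along an almost straight line. The oscillation bound pays for deviations from the line, but not for the distance travelled. Moreover, a merely Lipschitz gradient along a line cannot be described accurately by a few vectors. We therefore give the averaging weights a smooth distribution and integrate over it. This spreads the average along its own direction of motion, so the integrated gradient is nearly a polynomial in the distance travelled. The convexity argument is unaffected, because it holds for all positive weights.

We now define these objects. For an integer $J$ put
$$T=2^J,\quad L=J+1,\quad \eta=2^{-20}L^{-3},\quad \beta=\frac{\mu T}{8L},\quad \ell=\lceil\log_2(32L)\rceil,\quad p=2J+5 .$$
Take the least $J\ge1$ with $e_0\le\eta\mu T^{3/2}$. Then $L=O(\log(2+e_0/\mu))$.

An epoch starts at $x_0$. Time runs over $-T<t\le T$, and $z_t=x_0$ for $t\le0$. A *block of level* $j\in\{0,\dots,J\}$ is a set $\{k2^j+1,\dots,(k+1)2^j\}$ in this range. Let $I_j(t)$ be the level-$j$ block containing $t$, and let $I^-$ be the block of the same level preceding $I$. For $t\ge1$, let $c_{j,t}$ be the mean of $z_s$ over $I_j(t)^-$. We measure oscillation by
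$$V_j=2^{-j}\sum_{t=1}^T\|z_t-c_{j,t}\|^2,\qquad V=\sum_{j=0}^JV_j .$$

Each block $I$ carries an independent label $U_I\in[\frac12,\frac32]$ of mean one, with the finitely supported law of Lemma A.1. Labels are never sampled. They appear only inside the finite sum $\mathbb E_U$. The blocks $I_j(t)$ and $I_j(t)^-$, $0\le j\le J$, are *active* at time $t$. For $s\le t$ define
$$\theta_{s,t}=1+\frac1L\sum_{I\ni s,\ I\text{ active at }t}(U_I-1)\in[\tfrac12,\tfrac32],$$
and set
$$A_t=\sum_{s\le t}\theta_{s,t},\qquad y_t=\frac1{A_t}\sum_{s\le t}\theta_{s,t}z_s,\qquad \nu_t=\mathbb E_U[\theta_{t,t}\,\mathsf d_{y_t}].$$
For $t\ge0$ we have $A_t\ge T/2$, and $\nu_t$ is a probability measure. The key fact is that $\nu_t$ can be predicted over a whole block from a space of small dimension.

**Lemma 3.1.** There are finitely supported signed measures $\nu_t^j$ of mass one, for $1\le t\le T$ and $0\le j\le J$, with $\nu_t^J=\mathsf d_{x_0}$ and the following properties.

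1. For each level-$j$ block $I$, the measures $\nu_t^j$, $t\in I$, are fixed linear combinations of at most $p(p+1)$ basis measures. These are determined by at most $2L+1$ averages of points $z_s$ with $s<\min I$, and are supported on the affine hull of those averages.
2. For every sequence $z_1,\dots,z_T$,
$$\sum_{t=1}^T\|\nu_t-\nu_t^j\|_W^2\le 9\cdot8^{j+\ell}\,V/T^2 .\tag{4}$$

We also need rules of different accuracies that share one mean.

**Lemma 3.2.** There are rules $\tilde w_0,\dots,\tilde w_{J-1}$ with a common mean $w_*$ such that
$$\operatorname{err}(w_*)\le\eta\mu,\qquad \operatorname{err}(\tilde w_j)\le4\eta\mu\,4^{J-j},\qquad \mathbb E|\operatorname{supp}\tilde w_j|\le10\Lambda\,2^{j-J}/\sqrt\eta .$$

> **Algorithm 1: $\mathrm{MSS}^{\rm 1ep}(x_0,\hat g)$**, where $\hat g$ estimates $\nabla h(x_0)$.
>
> For $t=1,\dots,T$:
>
> 1. For each block $I$ of level $j<J$ that starts at $t$, draw a fresh copy $w_I$ of $\tilde w_j$.
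> 2. Form $\hat g_t=\hat g+\sum_{j<J}(\nu_t^j-\nu_t^{j+1})\big[h^{w_{I_j(t)}}\big]$.
> 3. At the master, choose $z_t$ to minimize
> $$\mathbb E_U[A_tf_1(y_t)]+\langle\hat g_t,z_t\rangle+\frac\beta2\sum_{j=0}^J2^{-j}\|z_t-c_{j,t}\|^2 .$$
>
> Output $x^+=\frac12x_0+\frac1{2T}\sum_{t=1}^Tz_t$.

The problem in Step 3 is strongly convex. Indeed, $f_1+\frac{e_0}2\|\cdot\|^2$ is convex, and $e_0\theta_{t,t}^2/A_t\le5e_0/T<\beta$.

#### 3.1.1 Communication Complexity of One Epoch

When a level-$j$ block $I$ starts, the master contacts the clients in the support of $w_I$. It sends the $O(L)$ averages that determine the basis measures at levels $j$ and $j+1$. Client $i$ returns $\nu[f_i]$ for each of these $O(L^2)$ measures $\nu$, and the master subtracts $\nu[f_1]$. This supplies the $j$-th term of Step 2 throughout $I$. The expected cost of an epoch is therefore
$$\sum_{j<J}2^{J-j}\cdot\frac{10\Lambda2^{j-J}}{\sqrt\eta}\cdot O(L^2)=O(\Lambda L^{9/2}).\tag{5}$$

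#### 3.1.2 Convergence Analysis of One Epoch

**Lemma 3.3.** Under Assumption 1, Algorithm 1 satisfies
$$\mathbb Ef(x^+)-f(x_*)\le\frac58\,[f(x_0)-f(x_*)]+\frac{8L}\mu\|\hat g-\nabla h(x_0)\|^2 .$$

### 3.2 The Complete Method

A full gradient in every epoch would cost $n\log(1/\varepsilon)$, which is too much for some classes. We update $\hat g$ along a binary counter instead.

> **Algorithm 2: MSS.** Compute $\hat g^{(0)}=\nabla h(x^{(0)})$ by contacting all clients. For $k=1,\dots,K$:
>
> 1. Set $x^{(k)}=\mathrm{MSS}^{\rm 1ep}(x^{(k-1)},\hat g^{(k-1)})$.
> 2. Let $2^r$ be the largest power of two dividing $k$, and let $k'=k-2^r$. Draw a fresh rule $w$ from Proposition 2.3(2) with $e=\mu\,4^{-2^r}/(32L)$.
> 3. Set $\hat g^{(k)}=\hat g^{(k')}+\nabla h^w(x^{(k)})-\nabla h^w(x^{(k')})$.
>
> Output $x^{(K)}$.

**Theorem 3.4.** Let Assumption 1 hold, let $0<\varepsilon\le1/2$, and take $K=\lceil\log_{4/3}(1/\varepsilon)\rceil$. Then
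$$\mathbb Ef(x^{(K)})-f(x_*)\le\varepsilon\,[f(x^{(0)})-f(x_*)].$$
The expected number of transmitted vectors is
$$O\big(n+\Lambda\log^5(n+e_0/\mu)\log(1/\varepsilon)\big),$$
with a universal constant.

**Remark.** The schedule of contacts does not depend on the functions and can be drawn in advance. We have not optimized local work. Evaluating $\mathbb E_U$ term by term takes $2^{O(L^2)}$ local gradients, and Step 3 is solved exactly.

## 4 Lower Bound

### 4.1 Definition of Algorithms

**Definition 4.1.** The master knows $f_1$ completely and has unlimited computation and randomness. In a *contact*, it chooses a client $i$ and sends it one or more vectors. The client evaluates $f_i$ and $\nabla f_i$ at finitely many prescribed points of their affine hull. It returns the values and prescribed linear combinations of the gradients. Each vector sent in either direction costs one unit, and scalars are free. The master's choices and output are arbitrary measurable functions of what it has seen.

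In the *proximal model*, a contact costs one unit. It returns the results of adaptive value, gradient and proximal calls to one client, whose number has an arbitrary bound independent of $d$.

MSS satisfies Definition 4.1. The proximal model contains the algorithms considered in [15].

### 4.2 The Construction and Results

Assume $\Lambda>0$. We first extract from $\mathcal K$ vectors whose mean cannot be captured by a small group of clients. All proofs for this section are in Appendix C.

**Lemma 4.2.** There are $v_1,\dots,v_n\in\mathbb R^n$ with Gram matrix in $\mathcal K$ and mean $\sigma u$, where $\|u\|=1$ and $0<\sigma\le e_0$, and there are $b\in(0,n/2]$ and $\vartheta\in(0,1]$, such that
$$\operatorname{dist}^2(u,\operatorname{span}\{v_i:i\in S\})\ge\vartheta\ \text{ whenever }|S|<b,\qquad \log\Big(1+\frac{\sqrt{\mu/\sigma}}\vartheta\Big)\le\frac{50b}\Lambda .$$

Let $\lambda=\sigma/2$, and define $q\in(0,1)$ by $q+1/q=2+\mu/\lambda$. Fix a depth $\bar k\ge1$ and put
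$$\mathcal F=\bigoplus_{k=0}^{\bar k}(\mathbb R^n)^{\otimes k}.$$
Let $E_k$ be the projection onto degree $k$. Let $C(v)$ map $x$ to $x\otimes v$ in degrees below $\bar k$, and to zero in degree $\bar k$. Define
$$H_i=(2\lambda+\mu)I-\lambda E_0-\lambda qE_{\bar k}-\tfrac12\big(C(v_i)+C(v_i)^\top\big),$$
$$r_i(x)=\tfrac12x^\top H_ix-\lambda(1/q-1)\langle u^{\otimes0},x\rangle .$$

**Proposition 4.3.** The $r_i$ satisfy Assumption 1. Their average $r$ has minimizer $\xi=\sum_{k\le\bar k}q^ku^{\otimes k}$, and $r(0)-r(\xi)=\mu/(2(1-q))$.

Given contacts with clients $i_1,\dots,i_N$, let $\mathcal V_t$ be the span of the words
$$v_{i_{t_1}}\otimes\dots\otimes v_{i_{t_k}},\qquad 0\le k\le\bar k,\quad t_1\le\dots\le t_k\le t .$$
This space is invariant under $H_{i_t}$ and under every $E_k$. It describes what $t$ contacts can reach. Different words need not be orthogonal, so their linear combinations may come much closer to $\xi$ than any single word does. The next lemma controls all such combinations.

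**Lemma 4.4.** Let $\rho=\vartheta q^2/(1-(1-\vartheta)q^2)$. If $b>1$, then every sequence of $N$ contacts satisfies
$$\operatorname{dist}^2(\xi,\mathcal V_N)\ge\frac{\rho^{2N/b+1}-q^{2\bar k+2}}{1-q^2}.\tag{6}$$

**Theorem 4.5.** Fix a similarity class $\mathcal K$, $\mu>0$ and $0<\varepsilon\le1/256$. Suppose an algorithm satisfying Definition 4.1 returns $\hat x$ with
$$\mathbb Ef(\hat x)-f(x_*)\le\varepsilon\,[f(0)-f(x_*)]$$
on all quadratic instances of Assumption 1, in all dimensions. Then its worst-case expected cost is
$$\Omega\big(n+\Lambda\log(1/\varepsilon)\big),$$
with a universal constant. If $\Lambda>50\Lambda_0$, the same holds in the proximal model.

**Remark.** The last statement needs some condition. If the class forces $f_2-f$ to be affine, then client 2 can solve (1) with its proximal oracle after one full gradient, however large $e_0$ is.

## 5 Examples

By (3) and Theorems 3.4 and 4.5, the complexity is $\tilde\Theta(n+\Gamma/\sqrt\mu)$. For a new assumption it thus suffices to estimate quadrature errors, and classical arguments [3, 7] apply. We state each assumption in terms of the vectors $g_i$ in (2). The proofs are in Appendix D.

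**Corollary 5.1.**

(a) *Unstructured clients.* For both SS and AveSS, $\Gamma=\Theta(n^{3/4}\sqrt\delta)$.

(b) *Smoothly varying clients.* Index the nodes by $\{0,\dots,N-1\}^k$, with $N\ge2$ and the master at the origin. Suppose that, for $1\le r\le s$, every $r$-th difference of $g$ along a coordinate axis has norm at most $\delta N^{-r}$. Then
$$\Gamma=\Theta\big(n^{\max\{0,\,3/4-s/(2k)\}}\sqrt\delta\big),$$
with constants depending on $s$ and $k$.

(c) *Mixtures.* Suppose SS holds and, up to affine terms, $f_i=\sum_{a=1}^r\pi_{ia}F_a$ with known $\pi$ and unknown $F_a$. Then $\Gamma=O(r^{3/4}\sqrt\delta)$. This is attained by $r\ge2$ equal groups with one source each.

(d) *Pairwise bounds.* Suppose $\|g_i-g_j\|\le\varrho(i,j)$ for a metric $\varrho$. Let $\mathrm{med}_k$ be the minimum of $\frac1n\sum_i\varrho(i,S)$ over $S\ni1$ with $|S|\le k$. Then $\Gamma=\Theta(\max_kk^{3/4}\sqrt{\mathrm{med}_k})$.

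In (b), the AveSS parameter is of order $\delta$, so the bound of [15] remains $\tilde O(n+n^{3/4}\sqrt{\delta/\mu})$. The true complexity is smaller, and for $s\ge3k/2$ it is $\tilde\Theta(n+\sqrt{\delta/\mu})$.

## 6 Conclusion

For every similarity class, the quadrature errors determine the communication complexity of (1), up to a polylogarithmic factor independent of the accuracy and the dimension. It remains open whether this factor can be removed, and whether the same bound is achievable with one local gradient per transmitted vector. Our hard instances have exponentially large dimension and may have nonconvex components. The lower bound concerns oracle replies and does not cover arbitrary encodings of the local functions.

## Appendix A. Auxiliary Results

**Proof of Proposition 2.3.** (1) Let $\mathcal M$ be the convex hull of the matrices $(w-\bar w)(w-\bar w)^\top$ over $m$-sparse $w$. Since $\mathcal K$ is compact and convex, Sion's minimax theorem gives
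$$e_m^2=\inf_{M\in\mathcal M}\max_{G\in\mathcal K}\operatorname{tr}(GM)=\max_{G\in\mathcal K}\ \inf_{w\ m\text{-sparse}}(w-\bar w)^\top G(w-\bar w).$$
Take vectors whose Gram matrix is a maximizer.

(2) Let $m$ be least with $e_m<e$. A rule of size $m$ and error at most $e$ exists. If $m\ge1$, then $e_{m-1}\ge e$, so $m\le\Lambda\log(1+\sqrt{\mu/e})$.

(3) The map $\nu\mapsto(\mathbb E\|\nu[h^w-h]\|^2)^{1/2}$ is a seminorm. It is at most $\operatorname{err}(w)\|x-y\|$ on $\mathsf d_x-\mathsf d_y$. Decompose $\nu$ along an optimal transport plan. ∎

**Lemma A.1.** There are finitely supported signed measures $\psi_0,\dots,\psi_{p-1}$ on $[\frac12,\frac32]$ with the following properties. The measure $\psi_0$ is a probability law of mean one, the others have mass zero, and for $U\sim\psi_0$ and $|a|\le1/16$,
$$\Big\|\operatorname{Law}(U+a)-\sum_{k<p}a^k\psi_k\Big\|_W\le2^{-p}.$$

**Proof.** Let $U'=1+X_1+\dots+X_p$, with independent $X_i$ uniform on $[-\frac1{2p},\frac1{2p}]$. For 1-Lipschitz $\phi$ put $\Phi(a)=\mathbb E\phi(U'+a)$ and $\partial\phi(x)=\phi(x+\frac1{2p})-\phi(x-\frac1{2p})$. For $k\le p$,
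$$\Phi^{(k)}(a)=p^k\,\mathbb E\,\partial^k\phi(1+a+X_{k+1}+\dots+X_p).$$
Hence $\Phi^{(k)}(0)/k!=\int\phi\,d\psi_k'$ for a measure $\psi_k'$ on $[\frac12,\frac32]$. Its total variation is at most $(2p)^k/k!$, and its mass is zero if $k\ge1$.

Also $|\Phi^{(p)}|\le(2p)^{p-1}$. Since $p!\ge(p/3)^p$, the Taylor remainder is at most $(2p)^{p-1}16^{-p}/p!\le2^{-p-1}$.

Finally, round $U'$ and all $\psi_k'$ to a grid in $[\frac12,\frac32]$ that is symmetric about 1. The extra error is at most the mesh times $1+\exp(p/8)$. A grid with $2^{O(p)}$ points makes it at most $2^{-p-1}$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 3.1

Since $c_{J,t}=x_0$, we have $\sum_s\|z_s-x_0\|\le T\sqrt V$.

For $j>J-\ell$, set $\nu_t^j=\mathsf d_{x_0}$. We have $\|y_t-x_0\|\le3\sqrt V$. So the left side of (4) is at most $9TV$, which suffices because $T\le2^{j+\ell}$.

Now let $j\le J-\ell$. Fix a level-$j$ block $I$ and $t\in I$. Let $H=I_{j+\ell}(t)$, and let $c=c_{j+\ell,t}$ be the mean of $z_s$ over $H^-$. Call a block *coarse* if its level is at least $j$, and *fine* otherwise. The active coarse blocks stay the same throughout $I$, and $H^-$ is one of them. All active fine blocks lie in $I^-\cup I$.

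**Step 1: straightening the path.** Write $\hat z=(1,z)$, and let
$$X(u)=\sum_{s<\min I}\Big(1+\frac1L\sum_{B\ni s,\ B\text{ coarse and active}}(U_B-1)\Big)\hat z_s,$$
with the label $U_{H^-}$ replaced by the variable $u$. Then
$$(A_t,A_ty_t)=X(U_{H^-})+\sum_{s\in I^-\cup I,\ s\le t}\gamma_s\hat z_s .$$
Here $\gamma_s=\theta_{s,t}$ on $I$. On $I^-$, $\gamma_s\in[-\frac12,\frac12]$ is the contribution of the active fine blocks. Put $\gamma=\sum_s\gamma_s$, so that $|\gamma|\le2^{j+1}$.

Replace each $z_s$ in the last sum by $c$. This preserves $A_t$ and moves $y_t$ by at most
$$\frac3T\sum_{s\in I^-\cup I}\|z_s-c\|.\tag{7}$$
The map $X$ is affine with slope $2^{j+\ell}\hat c/L$. The modified pair is therefore $X(U_{H^-}+a)$, where $a=L\gamma/2^{j+\ell}$ and $|a|\le1/16$.

**Step 2: the predictor.** For $u\in[\frac14,\frac74]$, let $Y(u)$ be the vector part of $X(u)$ divided by its first coordinate. It is an average of at least $T$ points $z_s$, with weights in $[\frac14,\frac74]$. Thus $\|Y(u)-x_0\|\le7\sqrt V$, and
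$$\|Y'(u)\|\le\frac4T\sum_{s\in H^-}\|z_s-Y(u)\|\le32\sqrt V .$$
With $Y_\#$ denoting push-forward, define
$$\nu_t^j=\mathbb E_U\Big[\theta_{t,t}\sum_{k<p}a^k\,Y_\#\psi_k\Big].$$
Its mass is $\mathbb E_U\theta_{t,t}=1$. None of $\theta_{t,t}$, $a$ and the map $Y$ depends on $U_{H^-}$. Apply Lemma A.1 conditionally on the other labels. It shows that $\|\nu_t-\nu_t^j\|_W$ is at most (7) plus $32\cdot2^{-p}\sqrt V=\sqrt V/T^2$.

**Step 3: dimension.** Let $S=\sum_{B\supseteq I}U_B$. Both $\theta_{t,t}$ and $a$ are affine functions of $S$ and the fine labels, while $Y$ depends only on coarse labels. Averaging $\theta_{t,t}a^k$ over the fine labels leaves a polynomial in $S$ of degree at most $p$. So $\nu_t^j$ is a combination of the measures
$$\mathbb E_U[S^l\,Y_\#\psi_k],\qquad 0\le l\le p,\quad 0\le k<p,$$
with coefficients independent of the $z_s$.

These measures are determined by the means of $z_s$ over $\{s<\min I\}$ and over its nonempty intersections with active coarse blocks. There are at most $2L+1$ such means, and $Y$ takes values in their affine hull.

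**Step 4: summation.** The square of (7) is at most $18\cdot2^jT^{-2}\sum_{s\in I^-\cup I}\|z_s-c\|^2$. As $I$ ranges over the level-$j$ blocks in $H$, each $s\in H^-\cup H$ occurs at most twice. Since $c$ is the mean over $H^-$,
$$\sum_{s\in H^-}\|z_s-c\|^2\le\sum_{s\in H^-}\|z_s-c_{j+\ell,s}\|^2$$
if $H^-$ consists of positive times. Otherwise the left side is zero. Summing over $t$ gives
$$\sum_t\|\nu_t-\nu_t^j\|_W^2\le2\cdot\frac{18\cdot4^j}{T^2}\cdot4\cdot2^{j+\ell}V_{j+\ell}+\frac{2V}{T^3}\le\frac{146\cdot2^\ell\,8^jV}{T^2}.$$
This implies (4), because $2^\ell\ge32$. ∎

### B.2 Proof of Lemma 3.2

For $0\le k\le J$, take independent rules $w_k$ from Proposition 2.3(2) with error at most $\epsilon_k=\eta\mu4^{J-k}$. Their sizes are at most $m_k=\Lambda2^{k-J}/\sqrt\eta$. With independent $B_k\sim\mathrm{Bernoulli}(3^{j-k})$, put
$$\tilde w_j=w_j+\sum_{k=j}^{J-1}3^{k-j}B_k(w_{k+1}-w_k).$$
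Its mean is $w_*=\mathbb Ew_J$, and $\operatorname{err}(w_*)\le\eta\mu$ by Jensen's inequality. By Minkowski's inequality,
$$\operatorname{err}(\tilde w_j)\le\epsilon_j+\sum_{k\ge j}3^{(k-j)/2}\cdot\tfrac54\epsilon_k\le4\epsilon_j .$$
The expected size is at most $m_j+\sum_{k\ge j}3^{j-k}\cdot3m_k\le10m_j$. ∎

### B.3 Proof of Lemma 3.3

Normalize $f(x_*)=0$, and put $R=\|x_0-x_*\|$.

**Step 1: averaging.** Let $P_t=\mathbb E_U[A_tf(y_t)]$, so that $P_0=Tf(x_0)$. For $t\ge1$ define $A'$ and $y'$ by $(A',A'y')=\sum_{s<t}\theta_{s,t}(1,z_s)$.

A block that contains some $s<t$ and is active at $t$ is also active at $t-1$. Hence $(A',A'y')$ is the conditional mean of $(A_{t-1},A_{t-1}y_{t-1})$ given the labels active at $t$. The perspective $(A,Y)\mapsto Af(Y/A)$ is convex, so $\mathbb E_U[A'f(y')]\le P_{t-1}$.

By convexity of $f$,
$$A_tf(y_t)-A'f(y')\le\langle\nabla f(y_t),A'(y_t-y')+\theta_{t,t}(y_t-x_*)\rangle=\theta_{t,t}\langle\nabla f(y_t),z_t-x_*\rangle .$$
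Convexity of the perspective also gives $P_T\ge2Tf(x^+)$. Therefore
$$2Tf(x^+)\le Tf(x_0)+\sum_{t=1}^T\langle\nu_t[f],z_t-x_*\rangle .\tag{8}$$

**Step 2: sliding.** The optimality condition for $z_t$ is
$$\nu_t[f_1]+\hat g_t+\beta\sum_j2^{-j}(z_t-c_{j,t})=0 .$$
Use the identity $2\langle z-c,z-x_*\rangle=\|z-c\|^2+\|z-x_*\|^2-\|c-x_*\|^2$. The mean of $\|z_t-x_*\|^2$ over a block is at least the squared distance from the next center to $x_*$. Each level therefore telescopes, and
$$\sum_t\langle\nu_t[f],z_t-x_*\rangle\le\frac\beta2(LR^2-V)+\sum_t\langle\nu_t[h]-\hat g_t,z_t-x_*\rangle .\tag{9}$$

**Step 3: estimation errors.** Let $\zeta=\nabla h(x_0)-\hat g$. Then $\nu_t[h]-\hat g_t=\zeta+b_t+\sum_{j<J}\xi_t^j$, where
$$b_t=(\nu_t-\nu_t^0)[h]+(\nu_t^0-\nu_t^J)[h-h^{w_*}],\qquad \xi_t^j=(\nu_t^j-\nu_t^{j+1})\big[h^{w_*}-h^{w_{I_j(t)}}\big].$$
All random variables take finitely many values. For a sequence of vectors or measures write $\|a\|_\star^2=\sum_{t=1}^T\mathbb E\|a_t\|^2$, using $\|\cdot\|_W$ for measures. Put $v^2=\mathbb EV$ and $Q=8^{\ell/2}\le512L^{3/2}$. By (4) and the definition of $V_J$,
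$$\|\nu-\nu^j\|_\star\le3Q\,8^{j/2}v/T,\qquad \|z-x_*\|_\star\le\sqrt T(R+v).$$

*The terms $\xi_t^j$.* The history before the block $I_j(t)$ determines $\nu_t^j$, $\nu_t^{j+1}$ and $c_{j,t}$. Given this history, $\xi_t^j$ has mean zero. We may thus replace $x_*$ by $c_{j,t}$ in $\mathbb E\langle\xi_t^j,z_t-x_*\rangle$. A variance is at most the second moment about any point, so Proposition 2.3(3) and Lemma 3.2 give
$$\|\xi^j\|_\star\le4\eta\mu\,4^{J-j}\cdot12Q\,8^{j/2}v/T .$$
Also $\|z-c_j\|_\star=(2^j\mathbb EV_j)^{1/2}$. By Cauchy–Schwarz, the expected contribution of all the $\xi_t^j$ to (9) is at most
$$48\eta\mu TQ\,v\sum_j(\mathbb EV_j)^{1/2}\le48\eta\mu TQ\sqrt L\,v^2 .$$

*The terms $b_t$.* Since $e_0\le\eta\mu T^{3/2}$,
$$\|b\|_\star\le3e_0Qv/T+6\eta\mu Q\sqrt T\,v\le9\eta\mu Q\sqrt T\,v .$$
They contribute at most $9\eta\mu TQ\,v(R+v)$. Together with the previous bound, this is at most
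$$62\eta\mu TQ\sqrt L\,(R^2+v^2)\le\tfrac\beta4(R^2+v^2).$$

*The term $\zeta$.* It contributes at most $T\|\zeta\|(R+v)\le\frac\beta4(R^2+v^2)+2T^2\|\zeta\|^2/\beta$.

The terms in $v^2$ now cancel against $-\frac\beta2\mathbb EV$. So the expectation of (9) is at most
$$\beta LR^2+\frac{2T^2}\beta\|\zeta\|^2\le\frac T4f(x_0)+\frac{16LT}\mu\|\zeta\|^2,$$
where we used $\mu R^2\le2f(x_0)$. Insert this in (8) and divide by $2T$. ∎

### B.4 Proof of Theorem 3.4

Put $\alpha=3/4$ and $\Delta_k=\mathbb Ef(x^{(k)})-f(x_*)$. Assume inductively that $\Delta_l\le\alpha^l\Delta_0$ for $l\le k$.

The error of $\hat g^{(k)}$ is a sum of one estimation error for each nonzero binary digit $2^r$ of $k$. That error concerns two iterates whose indices exceed $k-2^{r+1}$. By strong convexity, their root mean square distance is at most $2(2\Delta_0\alpha^k/\mu)^{1/2}\alpha^{-2^r}$. Each rule is drawn after its two iterates are known. Hence
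$$\big(\mathbb E\|\hat g^{(k)}-\nabla h(x^{(k)})\|^2\big)^{1/2}\le\frac\mu{16L}\Big(\frac{2\Delta_0\alpha^k}\mu\Big)^{1/2}\sum_{r\ge0}3^{-2^r}\le\Big(\frac{\mu\Delta_0\alpha^k}{512L^2}\Big)^{1/2}.$$
Lemma 3.3 gives $\Delta_{k+1}\le(\frac58+\frac1{64})\alpha^k\Delta_0\le\alpha^{k+1}\Delta_0$. This proves the accuracy claim.

Initialization costs $2(n-1)$, and the epochs cost $O(K\Lambda L^{9/2})$ by (5). In Step 2 of Algorithm 2, the value $r$ occurs at most $K/2^r$ times. The corresponding rule has size at most $\min\{n,\lfloor3\Lambda L2^r\rfloor\}$.

Values of $r$ with $3\Lambda L2^r<1$ cost nothing. There are $O(\log n)$ values with $1\le3\Lambda L2^r\le n$, each costing $O(K\Lambda L)$. The remaining costs form a geometric series with sum $O(K\Lambda L)$. The total is $O(n+K\Lambda(L^{9/2}+L\log n))$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 4.2

Let $m$ attain the maximum in $\Lambda$. Put $M=m+1$, $r=\sqrt{\mu/e_m}$ and $\tau=\max\{e_m,\mu\}$, so that $\Lambda=M/\log(1+r)$. Take the $g_i$ of Proposition 2.3(1), and let $\sigma(S)=\operatorname{dist}(\bar g,\operatorname{span}\{g_i:i\in S\})$. Choose $S_0$ to maximize
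$$\Psi(S)=\frac M2\sqrt{\frac\tau{\max\{\sigma(S),\tau\}}}-|S| .$$
Since $\Psi(\varnothing)>0$, we have $|S_0|<M/2$.

Let $v_i$ be the projection of $g_i$ orthogonally to all $g_l$ with $l\in S_0$. Projection decreases the Gram matrix, so it stays in $\mathcal K$. The mean of the $v_i$ has norm $\sigma=\sigma(S_0)\in[e_m,e_0]$. Its distance from $\operatorname{span}\{v_i:i\in S\}$ is $\sigma(S_0\cup S)$.

**Case 1: $\sigma\ge4\tau$.** Take $b=\frac M2\sqrt{\tau/\sigma}$ and $\vartheta=1/16$. If $\sigma(S_0\cup S)\le\sigma/4$, then
$$2b-|S_0|-|S|\le\Psi(S_0\cup S)\le\Psi(S_0)=b-|S_0|,$$
so $|S|\ge b$. This proves the distance bound. Also,
$$\log(1+16\sqrt{\mu/\sigma})\le\frac{32b}M\min\{1,r\}\le\frac{32b}{\Lambda\log2}\le\frac{50b}\Lambda .$$

**Case 2: $\sigma<4\tau$.** Take $b=M/2$ and $\vartheta=e_m^2/\sigma^2$. If $|S|<b$, then $|S_0\cup S|\le m$, which gives the distance bound. Moreover,
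$$1+\sqrt{\mu/\sigma}/\vartheta\le1+8\max\{r,r^4\}\le(1+r)^8 .$$
The logarithm of the right side is $16b/\Lambda$. ∎

### C.2 Proof of Proposition 4.3

We have $v_1=0$ and $\|C(v)\|\le\|v\|$, and $C$ is linear in $v$. Hence, for all $a\in\mathbb R^n$ and unit $x$,
$$\Big\|\sum_ia_i(H_i-H_1)x\Big\|\le\Big\|\sum_ia_iv_i\Big\| .$$
The Gram matrix in (2) is thus dominated by that of the $v_i$, and so it lies in $\mathcal K$.

Let $\bar H$ be the mean Hessian and $x_k=E_kx$. Then
$$x^\top\bar Hx=\mu\|x\|^2+\lambda\sum_{k<\bar k}\|x_{k+1}-x_k\otimes u\|^2+\lambda(1-q)\|x_{\bar k}\|^2,$$
which proves strong convexity. Using $2\lambda+\mu=\lambda(q+1/q)$ in each degree gives $\bar H\xi=\lambda(1/q-1)u^{\otimes0}$. So $\xi$ is the minimizer, and the gap is $\frac\lambda2(1/q-1)$. This equals $\mu/(2(1-q))$ because $\mu=\lambda(1-q)^2/q$. ∎

### C.3 Proof of Lemma 4.4

Since $\lceil b\rceil-1\ge b/2$, we can split the contacts into $B$ consecutive groups of fewer than $b$ contacts each, with $1\le B\le2N/b+1$. Let $P_a$ project onto the span of the $v_i$ contacted in group $a$. By Lemma 4.2, $\vartheta_a:=\|(I-P_a)u\|^2\ge\vartheta$.

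Fix a degree $k$. For $\mathbf j=(j_1,\dots,j_B)$ with $0=j_0<j_1<\dots<j_B\le k$, let $\Pi_{\mathbf j}$ be the tensor product with the following factors:

- $P_a$ in the positions strictly between $j_{a-1}$ and $j_a$;
- $I-P_a$ in position $j_a$;
- $I$ in the positions after $j_B$.

These orthogonal projections have mutually orthogonal ranges. Indeed, if $\mathbf j$ and $\mathbf j'$ first differ at $j_a<j_a'$, their factors in position $j_a$ are $I-P_a$ and $P_a$.

Each $\Pi_{\mathbf j}$ annihilates every word of length $k$ in the definition of $\mathcal V_N$. To see this, map $a$ to the group of the contact that supplies letter $j_a$. This map from $\{1,\dots,B\}$ to itself is nondecreasing, so it has a fixed point $a$. The factor $I-P_a$ then annihilates letter $j_a$.

Let $\tau$ be a sum of independent geometric variables on $\{1,2,\dots\}$ with parameters $\vartheta_1,\dots,\vartheta_B$. The two facts above give
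$$\operatorname{dist}^2(u^{\otimes k},E_k\mathcal V_N)\ge\sum_{\mathbf j}\|\Pi_{\mathbf j}u^{\otimes k}\|^2=\sum_{\mathbf j}\prod_a\vartheta_a(1-\vartheta_a)^{j_a-j_{a-1}-1}=\mathbb P(\tau\le k).$$
Multiply by $q^{2k}$ and sum over $k\le\bar k$. The result is at least $(\mathbb Eq^{2\tau}-q^{2\bar k+2})/(1-q^2)$. Finally,
$$\mathbb Eq^{2\tau}=\prod_a\frac{\vartheta_aq^2}{1-(1-\vartheta_a)q^2}\ge\rho^B .\qquad∎$$

### C.4 Proof of Theorem 4.5

Let $N_0<\infty$ bound the expected cost on all instances.

**Step 1: the term $n$.** In dimension one, let $f_i(x)=\frac\mu2x^2-n\mu sx\,\mathbb 1\{i=i_*\}$, with a uniform client $i_*\ge2$ and a uniform sign $s$. These functions are $\mathcal K$-similar because $0\in\mathcal K$.

Suppose $N_0\le(n-1)/16$. More than $(n-1)/4$ contacts occur with probability at most $1/4$. The first $\lfloor(n-1)/4\rfloor$ contacts find $i_*$ with probability at most $1/4$. If $i_*$ is missed, the output is independent of $s$, and its expected gap is at least the initial gap $\mu/2$. This contradicts $\varepsilon<1/2$. Hence $N_0>(n-1)/16$, and we may assume $\Lambda>0$.

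**Step 2: a random rotation.** Put $N=4N_0$, and stop the algorithm before its cost exceeds $N$. This changes the run with probability at most $1/4$. On a quadratic, a contact is simulated by value and gradient calls at the vectors sent. So in either model the stopped algorithm makes at most $N'$ oracle calls, for an integer $N'$ independent of the dimension.

Choose $\bar k$ with $q^{2\bar k+2}\le\frac12\rho^{2N/b+1}$. Let $D=8(N'+1)\dim\mathcal F$, and fix a unit vector $\omega\in\mathbb R^D$. Let $O$ act on $\mathcal F\otimes\mathbb R^D$ by an independent Haar orthogonal map in each degree. Set
$$f_i(x)=\tfrac12x^\top O(H_i\otimes I)O^\top x-\lambda(1/q-1)\langle O(u^{\otimes0}\otimes\omega),x\rangle .$$
The proof of Proposition 4.3 applies unchanged. The minimizer is $O(\xi\otimes\omega)$, and the initial gap is $\Delta=\mu/(2(1-q))$. Since $H_1$ is scalar in each degree, $f_1$ reveals only $O(u^{\otimes0}\otimes\omega)$.

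**Step 3: revealing the rotation.** Fix the algorithm's random seed. We maintain a subspace $\mathcal L$, spanned by homogeneous vectors, on which $O$ has been revealed. Initially it is spanned by $u^{\otimes0}\otimes\omega$. For a call at $x$, first add the homogeneous parts of $O^\top x$. Then add the homogeneous parts of the unrotated reply, which are now known vectors. The revealed information determines the reply.

By invariance of Haar measure, $O$ remains conditionally Haar on the complement of $\mathcal L$ in each degree. So every new direction contributed by $O^\top x$ is uniform in that complement. It can be generated by projecting a fresh standard Gaussian vector of that degree and normalizing. We draw one such Gaussian per degree for each of the $N'$ calls and for the output, whether or not it is needed.

View these Gaussians as matrices with rows in $\mathbb R^D$, and let $Z$ be the span of all their rows. It is a uniformly random subspace of dimension $D/8$. By Markov's inequality, $\|P_{Z^\perp}\omega\|^2\ge1/2$ with probability at least $3/4$.

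All $H_i\otimes I$ and all degree projections preserve $\mathcal F\otimes Z$. Also, $\mathcal V_t$ is preserved by $H_{i_t}$ and hence by its resolvents. By induction over the calls,
$$O^\top\hat x\in\mathcal V\otimes\omega+\mathcal F\otimes Z,\tag{10}$$
where $\mathcal V$ is the word space of the contacts actually made. If $b>1$, this space satisfies (6) in both models.

If $b\le1$, consider the first model of Definition 4.1. There are at most $N$ gradient calls, and each raises the degree by at most one. So (10) holds with $\mathcal V$ the sum of the degrees up to $N$. This space also satisfies (6), because $\rho\le q^2$ and $N\le2N/b$.

If $\Lambda>50\Lambda_0$, the case $b\le1$ cannot occur. Indeed, Lemma 4.2 and $\sigma\le e_0$ give $b\ge\Lambda/(50\Lambda_0)$.

**Step 4: conclusion.** Apply $I\otimes P_{Z^\perp}$ to $O^\top\hat x-\xi\otimes\omega$ and use (10). With probability at least $1/2$, the original algorithm has gap at least
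$$\frac\mu2\cdot\frac12\cdot\frac{\rho^{2N/b+1}}{2(1-q^2)}\ge\frac\Delta8\,\rho^{2N/b+1}.$$
Hence $16\varepsilon\ge\rho^{2N/b+1}$.

Let $s=\sqrt{2\mu/\sigma}$. Then $q^{-1/2}-q^{1/2}=s$, so $q^{-2}\le(1+s)^4$ and
$$1/\rho=1+(q^{-2}-1)/\vartheta\le(1+s/\vartheta)^4 .$$
Lemma 4.2 now gives $\log(1/\rho)\le300b/\Lambda$. Since $\varepsilon\le1/256$,
$$8N_0+b\ge\frac\Lambda{300}\log\frac1{16\varepsilon}\ge\frac\Lambda{600}\log\frac1\varepsilon .$$
Combine this with $b\le n/2$ and Step 1. ∎

## Appendix D. Proof of Corollary 5.1

The lower estimates use Bakhvalov's argument [3]. Let $\phi_1,\dots,\phi_M\in\mathbb R^n$ have disjoint supports and satisfy $\bar w^\top\phi_a\ge\gamma$. Suppose the vectors $g_i=(\phi_a(i))_{a\le M}$ have Gram matrix in $\mathcal K$. An $m$-sparse vector misses at least $M-m$ supports, so $e_m^2\ge(M-m)\gamma^2$. Taking $m=\lfloor M/2\rfloor$ gives
$$\Gamma\ge(M/2)^{5/4}\sqrt\gamma .\tag{11}$$

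**(a)** Under AveSS, $e_0\le\sqrt n\,\delta$, and uniform sampling gives $e_m\le\delta/\sqrt m$ for $m\ge1$. Under SS, apply (11) to $\frac\delta2$ times the indicators of the $n-1$ clients. Since SS implies AveSS, both estimates hold for both classes.

**(b)** We have $e_0\le k\delta$. For $s<M\le N$, choose $M$ nearly equally spaced integers on each axis, including the endpoints. Local Lagrange interpolation of degree $s-1$ along one axis has bounded operator norm in the maximum norm. Its error is $O(\delta M^{-s})$, because an $s$-th divided difference at integers is a convex combination of those at consecutive integers. Interpolating along the axes in turn gives the same order of error on the whole grid.

The mean of the interpolant is determined by $M^k$ nodes. Estimate the mean residual from $M^k$ uniform samples. This gives $e_{2M^k}=O(\delta M^{-s-k/2})$. By monotonicity, $e_m=O(\delta(m+1)^{-1/2-s/k})$ for all $m$, which proves the upper estimate.

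For the lower estimate, apply (11) twice. First use $\delta(2N)^{-s}$ times the indicators of the $n-1$ clients. Then use the single function equal to $\delta/N$ times the first coordinate.

**(c)** The class is SS together with the linear relations among the rows of the matrix $(\pi_{ia}-\pi_{1a})$. At most $r$ rows span all the others, so $e_r=0$. Also $e_0\le\delta$ and $e_m\le\delta/\sqrt m$. For equal groups, apply (11) to $\frac\delta2$ times the indicators of the $r-1$ groups that exclude the master.

**(d)** We follow [7]. Clearly $e_0\le\mathrm{med}_1$. Take an optimal set $S$ for $\mathrm{med}_k$, and approximate each $g_i$ by the value at its nearest center. Estimate the mean residual from $k$ samples drawn with probabilities proportional to $\varrho(i,S)$. Each reweighted sample has norm at most $\mathrm{med}_k$. So $e_{2k-1}\le\mathrm{med}_k/\sqrt k$, which gives the upper estimate.

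Conversely, let $k$ maximize $k^{3/2}\mathrm{med}_k$. Then $\mathrm{med}_{2k}\le\mathrm{med}_k/2$, so some $l\in(k,2k]$ has $\mathrm{med}_{l-1}-\mathrm{med}_l\ge\mathrm{med}_k/(2k)$. Let $S$ be optimal for $\mathrm{med}_l$. It has exactly $l$ elements. For $a\in S\setminus\{1\}$ put
$$\phi_a(i)=\tfrac14\big(\varrho(i,S\setminus\{a\})-\varrho(i,S)\big).$$
These functions have disjoint supports, vanish at the master, and are $\frac12$-Lipschitz. At most two of them are nonzero on any pair of nodes, so $\|g_i-g_j\|\le\varrho(i,j)$. Their means are at least $\mathrm{med}_k/(8k)$. Now (11) with $M=l-1\ge k$ completes the proof. ∎
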